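# A Square-Root Law for Label-Aware Exemplar Selection in In-Context Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A retriever for in-context learning (ICL) picks a few examples from a labelled bank for each query. Singh et al. (2025) model the reader as ridge regression and ask for the subset with the least error at the query. They then optimize a variance bound that ignores the labels. We study the original problem, for a fixed ridge parameter in $(0,1]$.

In every bank of unit vectors in $\mathbb R^d$ with labels in $[-1,1]$, all but $O(d^{3/2}\varepsilon^{-14})$ examples can be predicted to within $\varepsilon$ from $O(\sqrt d\log(2/\varepsilon)+\varepsilon^{-4})$ others. These prompts can be found in polynomial time. This gives a retriever for every input distribution on the sphere, for bounded linear targets with Gaussian noise or none. At fixed accuracy and without noise, the worst-case prompt length for an i.i.d. bank of size $d^a$ is $\Theta(\sqrt d)$ when $a>3/2$ and $\Theta(d^{2/3})$ when $1<a<4/3$. Both the labels and the query are needed. On one noisy linear task with a polynomial bank, ignoring the labels costs $\Omega(d)$ exemplars, and ignoring the query costs $\Omega(d/\log d)$.

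## 1 Introduction

A language model can perform a new task from a few demonstrations in its prompt, and its accuracy depends strongly on which ones it sees (Liu et al., 2022; Rubin et al., 2022). Singh et al. (2025) gave this choice a mathematical form. The reader fits kernel ridge regression to the chosen exemplars, and the retriever minimizes the error of that fit at one query. Their algorithm, KITE, replaces this error by the posterior variance at the query and adds a diversity bonus. Neither term involves the labels in the bank.

Their formulation suggests that one prediction should need fewer examples than a whole model. We ask how large the saving is: *if a prompt has to be right at only one query, how many exemplars must it contain?*

The answer at fixed accuracy is of order $\sqrt d$, for polynomial banks larger than $d^{3/2}$. We prove three results, all for a fixed ridge parameter and unit-norm features.

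- **Every bank has short prompts** (Theorem 1). With labels in $[-1,1]$, prompts of length $O(\sqrt d\log(2/\varepsilon)+\varepsilon^{-4})$ predict all but $O(d^{3/2}\varepsilon^{-14})$ examples to within $\varepsilon$. At fixed $\varepsilon$, length $O(d^{2/3})$ leaves only $O(d\log^{3/2}d)$ exceptions. For a general kernel, $d$ is the dimension of any subspace that carries half the squared norm of every feature.
- **They can be retrieved efficiently** (Theorem 2). Suppose the data are i.i.d., the target is bounded and linear, and the noise is Gaussian or absent. A polynomial-time retriever then reaches error $O(\varepsilon)$ with these lengths, given a large enough polynomial bank.
- **The exponents are optimal** (Theorem 3). In the worst case, every polynomial bank needs length $\Omega(\sqrt d)$. Banks of size $d^a$ need polynomially more when $a<3/2$, and need $\Omega(d^{2/3})$ when $a<4/3$. On a Gaussian task with noise variance $\sigma^2$ and a polynomial bank, every label-blind retriever, including KITE, needs $\Omega(\sigma^2d/\varepsilon^2)$ exemplars for small $\varepsilon$.

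For isotropic Gaussian inputs, $\sqrt d$ is a natural guess, because one well-chosen exemplar moves the prediction by about $1/\sqrt d$. In an arbitrary bank these moves need not add up. Exemplars may be redundant, and adding one may move the prediction the wrong way. Our proof makes redundancy useful. If the neighbors of a point are diverse, they steer its prediction to the right value. If they are redundant, one short prompt lowers the error of many of them at once, and we recurse on those.

### 1.1 Related Work

**Example retrieval for ICL.** Transformers trained on linear tasks behave much like least-squares or ridge predictors (Garg et al., 2022; Akyürek et al., 2023), which motivates the reader model. The closest work is that of Singh et al. (2025). For variance objectives, Mussmann (2026) determines the approximation ratio of greedy selection up to a constant. Li and Long (2026) study overfitting caused by adaptive choice of examples, and analyze input-based retrieval in Bayesian linear regression. Theorem 3 shows that even an exact minimizer of the variance cannot match our bound. Empirically, predictions drift toward the majority label of a prompt (Zhao et al., 2021), and prompts whose labels agree with the query's work better (Luo et al., 2026).

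**Data selection and teaching.** Hanneke et al. (2025) select labelled examples so that least squares does well on the whole dataset, which takes order $d$ examples. A teacher that may synthesize examples needs far fewer (Liu and Zhu, 2016). Our exemplars are unmodified, unweighted members of the bank. We know of no published bound of order $d^{1-\Omega(1)}$ for this problem that holds for arbitrary banks.

**Spherical codes.** Lemma 1(a) adapts the cubic case of the polynomial method for codes (Delsarte et al., 1977; Tietäväinen, 1980). The threshold $d^{-2/3}$ for one-sided correlations is due to Balla (2024), with matching examples going back to Sidelnikov (1971). Lemma 1(b) is a counting version of that threshold. The codes in our lower bounds are classical. We also use Maurey's sampling argument, a perceptron-type mistake bound based on the ridge identity of Zhdanov and Kalnishkan (2013), and an iteration modelled on density-increment proofs.

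## 2 Problem Formulation

A bank consists of examples $(x_i,y_i)$, $i=1,\dots,n$. Let $k$ be a positive semidefinite kernel with feature map $\phi$, and fix $\beta\in(0,1]$. A *prompt* is a set $S$ of indices. Its prediction at $z$ is

$$\widehat h_S(z)=\mathbf k_S(z)^\top(\mathbf K_S+\beta \mathbf I)^{-1}\mathbf y_S,\qquad \widehat h_\emptyset=0,$$

where $\mathbf K_S$ is the Gram matrix of $S$ and $\mathbf k_S(z)=(k(x_i,z))_{i\in S}$. For a target function $h$, Singh et al. (2025) pose the problem

$$\min_{|S|\le r}\ \bigl|h(z)-\widehat h_S(z)\bigr|. \tag{1}$$

**Assumption 1.** Every input has $k(x,x)=1$. There is a subspace $E$ of dimension at most $d$ onto which every feature $\phi(x)$ has a projection of squared norm at least $1/2$.

The linear kernel on the unit sphere of $\mathbb R^d$ satisfies this assumption. Kernels of infinite rank are allowed. Our algorithms use $d$ and kernel values, but not $E$. Running time counts arithmetic operations and kernel evaluations.

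Fix an accuracy $\varepsilon\in(0,1)$. A prompt $S$ *serves* example $i$ if $i\notin S$ and $|y_i-\widehat h_S(x_i)|\le\varepsilon$. The letter $C$ denotes constants that depend only on $\beta$ and may change between occurrences. In a hypothesis it denotes a sufficiently large such constant. We put

$$\eta=\sqrt\beta/2,\qquad \rho=\beta^2\varepsilon/10 .$$

## 3 Algorithm Design

We first reduce (1) to serving a single example of our choice in a large set. We then find that example by a dichotomy between diversity and redundancy.

### 3.1 Problem Reformulation

Suppose that among any $m$ examples we can serve one. Removing served examples one at a time then leaves fewer than $m$. A query that is exchangeable with a much larger bank is unlikely to be among those left.

We build the prompt in stages. An *instance* is a finite family $(\psi_i,u_i)$ of features and labels with $\|\psi_i\|\le1$ and $|u_i|\le1$. We write $K_{ij}=\langle\psi_i,\psi_j\rangle$ and define predictions as in Section 2. After committing to a prompt $B$, put

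$$\mathbf V_B=\beta \mathbf I+\sum_{i\in B}\phi(x_i)\phi(x_i)^\top,\qquad T_B=(\beta\mathbf V_B^{-1})^{1/2},$$

$$\psi_i=T_B\phi(x_i),\qquad u_i=y_i-\widehat h_B(x_i). \tag{2}$$

For $S$ disjoint from $B$, the error of $B\cup S$ on the original data equals the error of $S$ on the data (2); see Appendix A.1. The Gram matrix of (2) is the conditional kernel $k_B$ used by KITE.

Call a set of labels *homogeneous* if they are nonzero, share a sign, and are within a factor $1+\eta$ of each other. We use two geometric configurations.

**Definition 1 (Star).** A *star of level* $c>0$ is an index $z$ and a set $N\not\ni z$ with $c\le K_{zi}\le2c$ for all $i\in N$. It is homogeneous if the labels on $N\cup\{z\}$ are.

**Definition 2 (Slab).** A *slab of cost* $w$ is a set $N$ with a vector $\theta$ such that $\|\theta\|^2\le w$ and $1\le\langle\theta,\psi_i\rangle\le2$ for all $i\in N$.

**Lemma 1 (Stars exist).** Consider an instance with $n$ members, each having a projection of squared norm at least $1/4$ onto a common subspace of dimension at most $d$.

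(a) Let $\tau=1/(8\sqrt d)$. If $n\ge\tau^{-3}$, there is a star of level $c\ge\tau$ with
$$|N|\ge \frac n{32}\Bigl(\frac\tau c\Bigr)^4\quad\text{and}\quad |N|\,c\ge\frac{n\tau^3}{32}.$$

(b) If $n\ge Cd$, there is a star of level $c\ge d^{-2/3}/24$ with $|N|\,c\ge (n/d)^{2/3}/(C\log 2d)$.

### 3.2 Selection Algorithm

The objects in Lemmas 1–5 can all be found in polynomial time. Write $\bar\psi_N$ for the mean feature of a set $N$.

**Using diverse examples.** Exemplars that resemble the query more than they resemble each other can reproduce its label.

**Lemma 2 (Steering).** Let $(z,N)$ be a homogeneous star with $c\le K_{zi}\le(1+\eta)c$ on $N$. Suppose $|N|\ge17/c$ and $\|\bar\psi_N\|^2\le c/8$. Then some $S\subseteq N$ with $|S|\le17/c$ predicts $u_z$ to within $5c/\beta^2$.

**Using redundant examples.** On a slab, one prompt helps many examples.

**Lemma 3 (Learning a slab).** Let $N$ be a slab of cost $w$, and let $g\ge1$. There are $B\subseteq N'\subseteq N$ with $|N'|\ge|N|/(Cg)$ and $|B|\le4g^2w$ such that $B$ predicts every label in $N'\setminus B$ to within $1/g$.

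**Combining the two cases.** Every large star leads to one of these situations.

**Lemma 4 (Dichotomy).** Let $(z,N)$ be a homogeneous star of level $c\le\rho$ with $|N|c\ge C$. Then one of the following holds.

(a) A prompt $S\subseteq N$ of size at most $17/c$ serves $z$.

(b) For some $w\le32/c$, the set $N$ contains a slab of cost $w$ and size at least $|N|cw/C$.

**Lemma 5 (One round).** In a homogeneous star of any level $c$ with $|N|c\ge C\varepsilon^{-4}$, some member of $N\cup\{z\}$ is served by at most $C(\varepsilon^{-2}/c+\varepsilon^{-4})$ others.

Lemmas 1(a) and 5 already give length $O(\sqrt d\,\varepsilon^{-2}+\varepsilon^{-4})$. Algorithm 1 replaces the factor $\varepsilon^{-2}$ by a logarithm. Each round spends $O(\sqrt d)$ exemplars, divides the residuals by some $g\ge2$, and keeps a fraction $g^{-9}$ of the candidates. Below, $\tau=1/(8\sqrt d)$, and $G\ge2$ is a constant depending only on $\beta$.

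**Algorithm 1: Serve one example**

1. If some $|y_i|\le\varepsilon$, return $i$ with the empty prompt. Otherwise set $B\gets\emptyset$ and $\lambda\gets1$, and let $U$ contain all examples.
2. While $\lambda>\varepsilon$, form the data (2) on $U$ and do the following.
   - (a) If at least half of $U$ has $|u_i|\le\lambda/2$, keep those examples, halve $\lambda$, and start the next round.
   - (b) Choose a largest $U_1\subseteq U$ on which the $u_i$ are homogeneous and the test $\|\psi_i\|^2\ge3/4$ has a single outcome.
   - (c) If the test fails on $U_1$, discard $B$. Take a largest subset of $U_1$ with homogeneous original labels. Apply Lemmas 1(a) and 5 to its original features, and return the result.
   - (d) Find a star in $U_1$ by Lemma 1(a). Apply Lemma 5 if its level exceeds $\rho$, and Lemma 4 otherwise. If this serves an example with a prompt $S$, return that example with $B\cup S$.
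   - (e) Otherwise we have a slab of cost $w$. Apply Lemma 3 to the labels $u_i/\lambda$ with $g=\min\{G\sqrt{32/(\tau w)},\,\lambda/\varepsilon\}$, obtaining $B'\subseteq N'$. Set $B\gets B\cup B'$, $U\gets N'\setminus B'$ and $\lambda\gets\lambda/g$.
3. Return any member of $U$ with the prompt $B$.

**Theorem 1 (Short prompts in every bank).** Suppose Assumption 1 holds and all labels lie in $[-1,1]$. A deterministic polynomial-time algorithm serves all but at most $m$ examples, each with a prompt of size at most $r$, for either of the following pairs:

$$\text{(i)}\quad r=C\bigl(\sqrt d\,\log(2/\varepsilon)+\varepsilon^{-4}\bigr),\qquad m=Cd^{3/2}\varepsilon^{-14};$$

$$\text{(ii)}\quad r=C\bigl(d^{2/3}\varepsilon^{-2}+\varepsilon^{-4}\bigr),\qquad m=Cd\,(\log 2d)^{3/2}\varepsilon^{-7}.$$

**Retrieving for a new query.** The retriever does not know the label of the query. It tries every label on a grid, collects the resulting prompts, and keeps the one that agrees best with an estimate computed from the full bank.

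**Theorem 2 (Retriever performance).** Suppose Assumption 1 holds, and the bank and the test pair $(z,y)$ are i.i.d. Suppose also that $\Pr(|y-h(z)|\le\varepsilon\mid z)\ge p>0$ almost surely. Let $(r,m)$ be either pair of Theorem 1 at accuracy $\varepsilon/2$. Let $\widetilde h(z)\in[-1,1]$ be any estimate computed from the bank and $z$.

Given the bank, $z$ and $\widetilde h(z)$, a randomized retriever running in time polynomial in $n,d,1/\varepsilon$ returns $S$ with $|S|\le r$, $|\widehat h_S(z)|\le2$, and

$$\Pr\Bigl(|h(z)|\le1\ \text{ and }\ |h(z)-\widehat h_S(z)|>4\varepsilon+2|h(z)-\widetilde h(z)|\Bigr)\le\frac m{p(n+1)}.$$

In particular, let $k$ be the linear kernel on the unit sphere of $\mathbb R^d$ and let $h$ be linear. Let the noise $y-h(z)$ have conditional mean zero and conditional variance at most $\sigma^2$. With $\widetilde h$ the clipped least-squares estimate,

$$\Pr\bigl(|h(z)|\le1\ \text{ and }\ |h(z)-\widehat h_S(z)|>6\varepsilon\bigr)\le\frac{m/p+2d(1+\sigma^2/\varepsilon^2)}{n+1}.$$

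Without noise, $p=1$. For Gaussian noise, $p$ is of order $\min\{1,\varepsilon/\sigma\}$. No bound on the norm of $h$ or on the condition number of the inputs is needed.

## 4 Lower Bounds

A retriever is *label-blind* if its choice depends only on the bank inputs, the query and independent randomness. KITE and nearest-neighbor retrieval, run on input embeddings, are label-blind. A retriever is *query-blind* if it chooses its prompt without seeing $z$.

**Theorem 3 (Optimality).** Use the linear kernel. Fix $a>1$, let $d$ be sufficiently large, and draw the query and a bank of size $n\le d^a$ i.i.d. There is $c_0=c_0(a,\beta)>0$ for which the following hold.

(i) Put $\Lambda=d^{2/3}$ if $a<4/3$, $\Lambda=d^{1-a/3}$ if $4/3\le a<3/2$, and $\Lambda=\sqrt d$ if $a\ge3/2$. There are a distribution on the unit sphere of $\mathbb R^d$ and a linear $h$, equal to $1$ on its support, with the following property. With noiseless labels and probability at least $1/2$, every prompt of size at most $c_0\Lambda$ has error at least $1/2$ at the query.

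There is also a single distribution on the unit sphere for which (ii) and (iii) hold. In both, $h(x)=\langle\theta,x\rangle$ with $\theta\sim N(0,v\mathbf I)$, and the noise is independent $N(0,\sigma^2)$, where $v,\sigma>0$.

(ii) A label-blind retriever needs $r\ge c_0\sigma^2d/\varepsilon^2$ for mean squared error $\varepsilon^2\le v/4$. This holds for every reader that sees only the selected labels.

(iii) A query-blind retriever needs $r\ge c_0d/\log d$ for the ridge reader to have mean squared error $v/4$, even if the retriever knows $\theta$.

**Effect of the bank size.** Table 1 combines Theorem 2 with Theorem 3(i).

| Bank size $n=\lfloor d^a\rfloor$ | Necessary length | Sufficient length |
|---|---|---|
| $1<a<4/3$ | $\Omega(d^{2/3})$ | $O(d^{2/3})$ |
| $4/3\le a\le3/2$ | $\Omega(d^{1-a/3})$ | $O(d^{2/3})$ |
| $a>3/2$ | $\Omega(\sqrt d)$ | $O(\sqrt d)$ |

*Table 1: Worst-case prompt length for a fixed error below $1/2$ with probability $0.9$. Inputs are unit vectors, the kernel and target are linear, $|h|\le1$ on the support, and there is no noise.*

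**Comparison with blind retrievers.** Take the task of parts (ii) and (iii) with $v=\sigma^2=10^{-2}$, $a>3/2$ and $n=\lfloor d^a\rfloor$. Apply Theorem 2 conditionally on $\theta$, with $\varepsilon=10^{-3}$. With $O(\sqrt d)$ exemplars, the mean squared error is at most

$$36\varepsilon^2+o(1)+\mathbb E\bigl[(|h(z)|+2)^2\,\mathbf 1_{|h(z)|>1}\bigr],$$

which is below $v/100$ for large $d$. To reach even $v/4$, label-blind retrievers need $\Omega(d)$ exemplars and query-blind retrievers need $\Omega(d/\log d)$.

**Oracle selection.** Theorem 1 assumes no relation between inputs and labels. A selector that sees the test label therefore succeeds even on random labels. For a ridge reader at these prompt lengths and bank sizes, high accuracy under oracle selection does not show that the task can be learned.

## 5 Conclusion

At fixed accuracy, query-specific selection for a ridge reader needs $\Theta(\sqrt d)$ exemplars in the worst case, for noiseless bounded linear targets and banks of size $d^a$ with $a>3/2$. Such prompts can be found in polynomial time. Under Gaussian noise, replacing the prediction error by a label-free surrogate can square the required length.

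## Limitations

Our retriever forms its own estimate from the full bank. The results measure how briefly that estimate can be conveyed to a fixed reader, and they do not reduce the number of labels needed to learn. If all features share a large common direction, $d$ is small and the effect is essentially label copying. The main content concerns spread-out features.

We do not determine the exponent for $4/3\le a\le3/2$, or the optimal dependence on $\varepsilon$. Some polynomial term in $1/\varepsilon$ is necessary, since $r$ identical examples with label $1$ predict $r/(r+\beta)$. Theorem 2 needs noise with mass near zero, which excludes some sub-Gaussian laws, such as random signs. The constants are large, and we make no claim about actual language models.

## Appendix A: Theoretical Proofs and Results

### A.1 Conditioning on a Prompt

Write $\phi_i=\phi(x_i)$. We have $\widehat h_B(x)=\langle\theta_B,\phi(x)\rangle$, where $\theta_B$ minimizes

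$$F_B(\theta)=\|\theta\|^2+\beta^{-1}\sum_{i\in B}(y_i-\langle\theta,\phi_i\rangle)^2 .$$

Let $Q(B)$ be the minimum. Then $F_B(\theta)=Q(B)+\beta^{-1}\langle\theta-\theta_B,\mathbf V_B(\theta-\theta_B)\rangle$. For $S$ disjoint from $B$, substituting $\theta=\theta_B+T_B\theta'$ gives

$$F_{B\cup S}(\theta)=Q(B)+\|\theta'\|^2+\beta^{-1}\sum_{i\in S}(u_i-\langle\theta',\psi_i\rangle)^2 .$$

Up to a constant, this is the ridge objective of $S$ on the data (2). This proves the claim in Section 3.1.

The operator $T_B$ is a self-adjoint contraction. It equals the identity on the orthogonal complement of the features in $B$. Taking $S=\{i\}$ and minimizing over $\theta'$ gives

$$Q(B\cup\{i\})-Q(B)=\frac{(y_i-\widehat h_B(x_i))^2}{\beta+\|T_B\phi_i\|^2}\ge\frac12\bigl(y_i-\widehat h_B(x_i)\bigr)^2. \tag{3}$$

These facts hold in any instance. By the Woodbury identity,

$$\langle\psi_i,\psi_j\rangle=k(x_i,x_j)-\mathbf k_B(x_i)^\top(\mathbf K_B+\beta\mathbf I)^{-1}\mathbf k_B(x_j),$$

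so all constructions below need only kernel values.

### A.2 Proof of Lemma 1

The nonzero eigenvalues of $K$ are those of $\sum_i\psi_i\psi_i^\top$. By Ky Fan's principle, the largest $d$ of them sum to at least $n/4$.

**(a)** Cauchy–Schwarz gives $\sum_{i,j}K_{ij}^2\ge n^2/(16d)=4\tau^2n^2$. Also $\sum_{i,j}K_{ij}^3=\|\sum_i\psi_i^{\otimes3}\|^2\ge0$. Consider

$$P(t)=(t-\tau)(t+2\tau)^2=t^3+3\tau t^2-4\tau^3 .$$

The two bounds give $\sum_{i,j}P(K_{ij})\ge8\tau^3n^2$. We have $P(t)\le0$ for $t\le\tau$ and $P(t)\le4t^3$ for $t\ge\tau$. The diagonal contributes at most $4n\le4\tau^3n^2$. Hence some $z$ satisfies

$$\sum_{i\ne z:\ K_{zi}\ge\tau}K_{zi}^3\ge\tau^3n .$$

For $c=2^j\tau\le1$ with $j\ge0$, let $n_c$ count the $i\ne z$ with $K_{zi}\in[c,2c)$. Then $\sum_c8c^3n_c\ge\tau^3n$, while $\sum_c(\tau/c+c)\le4$. So some $c$ has

$$n_c\ge\frac n{32}\Bigl(\frac\tau c\Bigr)^3\Bigl(\frac\tau c+c\Bigr).$$

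Both claims follow, using $c\le1$ for the second.

**(b)** In this part put $\tau=d^{-2/3}/24$. Let $M_{ij}=\max\{K_{ij},\tau\}$, and let $L$ be the largest row sum of the entrywise nonnegative symmetric matrix $M-\tau\mathbf 1\mathbf 1^\top$. That matrix has operator norm at most $L$. In the Schatten 3-norm, therefore,

$$\|M\|_3\le\tau n+Ln^{1/3}.$$

The matrix $D=M-K$ has nonnegative entries, so $\operatorname{tr}D^3\ge0$. Since $D\preceq M$, the cubes of its positive eigenvalues sum to at most $\|M\|_3^3$. Together these give $\|D\|_3^3\le2\|M\|_3^3$, and so $\|K\|_3\le3\|M\|_3$.

Hölder's inequality gives $\|K\|_3\ge n/(4d^{2/3})=6\tau n$. Hence $L\ge\tau n^{2/3}=(n/d)^{2/3}/24$, which is at least $2$ when $n\ge Cd$.

Take a row $z$ attaining $L$, and define $n_c$ as in (a). The diagonal entry contributes at most $1$, so $\sum_c2cn_c\ge L/2$. There are at most $C\log2d$ levels, and one of them gives the claim. ∎

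### A.3 Proof of Lemma 2

Divide the labels by the one of least absolute value, so that they lie in $[1,1+\eta]$. Undoing this scaling cannot increase an error.

**Passing the target.** Let $s=\lceil16/c\rceil\le17/c$. A uniformly random $s$-subset $S$ of $N$ has $\mathbb E\|\bar\psi_S\|^2\le\|\bar\psi_N\|^2+1/s$. The method of conditional expectations finds a subset meeting this bound. For it, $A=\mathbf K_S+\beta\mathbf I$ satisfies

$$\mathbf 1^\top A\mathbf 1=s^2\|\bar\psi_S\|^2+\beta s\le s^2c/8+2s\le s^2c/4 .$$

Both $\mathbf k_S(z)/c$ and $\mathbf u_S$ have entries in $[1,1+\eta]$. Let $\mathbf v$ be half their sum and $\mathbf e$ half their difference. Polarization and Cauchy–Schwarz give

$$\frac{\widehat h_S(z)}c=\mathbf v^\top A^{-1}\mathbf v-\mathbf e^\top A^{-1}\mathbf e\ge\frac{(\mathbf 1^\top\mathbf v)^2}{\mathbf 1^\top A\mathbf 1}-\frac{s\eta^2}{4\beta}\ge\frac4c-\frac{17}{16c}.$$

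Thus $\widehat h_S(z)>2>u_z$.

**Returning in small steps.** For a nonempty $S'\subseteq S$, put $A=\mathbf K_{S'}+\beta\mathbf I$, $\mathbf a=A^{-1}\mathbf k_{S'}(z)$ and $\mathbf b=A^{-1}\mathbf u_{S'}$. Block inversion gives

$$\widehat h_{S'}(z)-\widehat h_{S'\setminus\{i\}}(z)=\frac{a_ib_i}{(A^{-1})_{ii}}.$$

Here $(A^{-1})_{ii}\ge1/A_{ii}\ge1/2$, and

$$\sum_i|a_ib_i|\le\|\mathbf a\|\|\mathbf b\|\le(1+\eta)^2c|S'|/\beta^2 .$$

Since $\eta\le1/2$, some deletion changes the prediction by at most $5c/\beta^2$. Make such deletions until the prompt is empty. The prediction starts above $u_z$ and ends at $0<u_z$, so some prompt along the way is within $5c/\beta^2$ of $u_z$. ∎

### A.4 Proof of Lemma 3

The ratios $u_i/\langle\theta,\psi_i\rangle$ lie in $[-1,1]$. Split this range into at most $Cg$ intervals of length at most $\sqrt\beta/(4g)$. Let $N'$ be a largest class, and let $t$ lie in its interval. Then

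$$|u_i-\langle t\theta,\psi_i\rangle|\le\sqrt\beta/(2g)\qquad(i\in N').$$

Evaluating the ridge objective at $t\theta$ gives $Q(B)\le w+|B|/(4g^2)$ for every $B\subseteq N'$.

Start with $B=\emptyset$. While some member of $N'\setminus B$ has error greater than $1/g$, add it to $B$. By (3), $Q(B)\ge|B|/(2g^2)$ throughout. The two bounds force $|B|\le4g^2w$. ∎

### A.5 Proof of Lemma 4

Split $[c,2c]$ into $\lceil1/\eta\rceil$ equal intervals. This gives $N_1\subseteq N$ and $c_1\in[c,2c]$ with $|N_1|\ge|N|/C$ and $K_{zi}\in[c_1,(1+\eta)c_1]$ on $N_1$. The hypothesis on $|N|c$ ensures $|N_1|\ge17/c_1$.

Put $\mu=\|\bar\psi_{N_1}\|^2$. If $\mu\le c_1/8$, Lemma 2 gives error at most $10\rho/\beta^2=\varepsilon$. This is case (a).

Otherwise consider the numbers $\langle\bar\psi_{N_1},\psi_i\rangle$, whose mean over $N_1$ is $\mu$. For $j\ge0$, let $p_j$ be the fraction lying in $[2^{j-1}\mu,2^j\mu)$. Values below $\mu/2$ contribute at most $\mu/2$ to the mean, so $\sum_j2^jp_j\ge1/2$. Hence $p_j\ge4^{-j}/4$ for some $j$.

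This class is a slab for $\theta=\bar\psi_{N_1}/(2^{j-1}\mu)$, and

$$\|\theta\|^2=4^{1-j}/\mu\le w:=32\cdot4^{-j}/c .$$

Its size is at least $|N_1|cw/128$. This is case (b). ∎

### A.6 Proof of Lemma 5

If $c\le\rho$, apply Lemma 4. We are done in its case (a). If $c>\rho$, then $N$ itself is a slab of cost $w=c^{-2}$, with $\theta=\psi_z/c$, and $|N|\ge\rho|N|cw$.

In every remaining case we therefore have a slab of cost $w\le\max\{32/c,\rho^{-2}\}$ and size at least $\rho|N|cw/C$. Apply Lemma 3 with $g=1/\varepsilon$. It gives

$$|B|\le4w/\varepsilon^2,\qquad |N'|\ge\varepsilon^2|N|cw/C .$$

The hypothesis $|N|c\ge C\varepsilon^{-4}$ makes $|N'|>|B|$. The prompt $B$ serves every member of $N'\setminus B$ and has the stated size. ∎

### A.7 Proof of Theorem 1

It suffices to serve one of any $m$ examples using only those examples. We then remove it from consideration and repeat.

An example with $|y_i|\le\varepsilon$ is served by the empty prompt, so assume there is none. Splitting $\pm[\varepsilon,1]$ into intervals of length at most $\eta\varepsilon$ shows:

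$(*)$ Every set of examples contains a fraction at least $\varepsilon/C$ whose original labels are homogeneous.

**Part (ii).** By $(*)$ there is a homogeneous set of size at least $Cd(\log2d)^{3/2}\varepsilon^{-6}$. Lemma 1(b) gives a star in it with $c\ge d^{-2/3}/24$ and $|N|c\ge C\varepsilon^{-4}$. Lemma 5 finishes the proof.

**Part (i).** Run Algorithm 1 on $m=\lceil C_1d^{3/2}\varepsilon^{-14}\rceil$ examples. The constants $G$ and $C_1$ will be taken large. Until the final count of exemplars, the constants $C$ depend on neither. At the start of each round we maintain

$$B\cap U=\emptyset,\qquad |u_i|\le\lambda\ \text{ on }U,\qquad |U|\ge m\lambda^9. \tag{4}$$

This holds initially. In any round $\lambda>\varepsilon$, so (4) gives

$$|U|\tau^3\ge C_1\varepsilon^{-5}/512. \tag{5}$$

*Steps (a) and (b).* Step (a) preserves (4). If it does not apply, at least half of the residuals have absolute value in $(\lambda/2,\lambda]$. These split into at most $C$ homogeneous classes, so $|U_1|\ge|U|/C$.

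*Step (c).* Here $\|T_B\phi_i\|^2<3/4$ on $U_1$, so $B$ is nonempty. Since $T_B$ is the identity on the orthogonal complement of the features in $B$, each such $\phi_i$ has a projection of squared norm at least $1/4$ onto their span.

Lemma 1(a) therefore applies to the original features with dimension $\min\{d,|B|\}$. By $(*)$ and (5), it gives a homogeneous star with $c\ge1/(8\sqrt{|B|})$ and $|N|c\ge C_1\varepsilon^{-4}/C$. For large $C_1$, Lemma 5 serves an example with a prompt of size

$$C\bigl(\sqrt{|B|}\,\varepsilon^{-2}+\varepsilon^{-4}\bigr)\le C\bigl(|B|+\varepsilon^{-4}\bigr).$$

*Step (d).* Now $\|\psi_i\|^2\ge3/4$ on $U_1$. Since $T_B$ is a contraction, $\psi_i$ has squared distance at most $1/2$ from the subspace $T_BE$. Its projection onto that subspace has squared norm at least $1/4$. Lemma 1(a) gives a homogeneous star with

$$c\ge\tau,\qquad |N|\ge|U|(\tau/c)^4/C,\qquad |N|c\ge|U|\tau^3/C. \tag{6}$$

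By (5), the size hypotheses of Lemmas 4 and 5 hold. If $c>\rho$, Lemma 5 finishes with at most $C\varepsilon^{-4}$ further exemplars. Case (a) of Lemma 4 finishes with at most $17/\tau$. In both cases Appendix A.1 shows that $B\cup S$ serves the example in the original data.

*Step (e).* The slab has cost $w\le32/c\le32/\tau$ and size at least $|N|cw/C$. Note that $1\le g\le1/\varepsilon$. Lemma 3, (6) and the inequality $1/c\ge w/32$ give

$$|B'|\le4g^2w\le\frac{128G^2}\tau,\qquad |N'|\ge\frac{|U|\tau^3w}{Cg},\qquad |N'|\ge\frac{|U|(\tau w)^4}{Cg}.$$

By (5) and $g\le1/\varepsilon$, the middle bound is at least $8g^2w$ for large $C_1$. So $N'\setminus B'$ is nonempty and contains at least half of $N'$. Its residuals under $B\cup B'$ are at most $\lambda/g$ in absolute value.

If $g=\lambda/\varepsilon$, the loop ends and every member of the new $U$ is served. Otherwise $\tau w=32G^2/g^2$ and $g\ge G$. The last bound then gives

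$$|N'\setminus B'|\ge\frac{G^8|U|}{Cg^9}\ge\frac{|U|}{g^9}$$

for large $G$. This preserves (4).

*Counting exemplars.* Every round except the last divides $\lambda$ by at least $2$. There are thus at most $1+\log_2(1/\varepsilon)$ rounds, and each adds at most $128G^2/\tau$ exemplars to $B$. Hence $|B|\le C\sqrt d\log(2/\varepsilon)$ throughout, and every exit returns a prompt of the stated size. Each step uses only sorting, polynomially many linear-algebra operations, or conditional expectations of a quadratic function. ∎

### A.8 Proof of Theorem 2

**The retriever.** Let $\Gamma\subseteq[-2,2]$ be a grid such that rounding to it moves any point of $[-2,2]$ by at most $\zeta=\varepsilon\sqrt{\beta/r}$. Insert the query at a uniformly random one of the $n+1$ positions in the bank. Discard bank examples with $|y_i|>2$, and round the other labels to $\Gamma$.

For each $t\in\Gamma$, give the query the label $t$, halve all labels, and run the algorithm of Theorem 1 at accuracy $\varepsilon/2$. List every prompt returned for the query, together with the empty prompt. Output the listed prompt whose prediction, with the true bank labels, is closest to $\widetilde h(z)$. Since the empty prompt is listed, $|\widehat h_S(z)|\le2$.

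**Its error.** Let $\mathcal F$ be the event that $|y|\le2$ and the run with $t$ equal to the rounding of $y$ does not serve the query. With the true label $y$ attached, the $n+1$ examples form an i.i.d. sequence that is independent of the insertion position. Theorem 1 therefore gives $\Pr(\mathcal F)\le m/(n+1)$.

The ridge weights $\mathbf a=(\mathbf K_S+\beta\mathbf I)^{-1}\mathbf k_S(z)$ satisfy $\beta\|\mathbf a\|^2\le\mathbf a^\top\mathbf k_S(z)\le k(z,z)=1$. So rounding the labels changes a prediction by at most $\zeta\sqrt{r/\beta}=\varepsilon$. If $|y|\le2$ and $\mathcal F$ fails, some listed prompt is thus within $3\varepsilon$ of $y$.

Let $\mathcal E$ be the event that $|h(z)|\le1$ and no listed prompt is within $4\varepsilon$ of $h(z)$. Then $\mathcal E\cap\{|y-h(z)|\le\varepsilon\}\subseteq\mathcal F$. Given $z$, the event $\mathcal E$ is independent of $y$. Hence $p\Pr(\mathcal E)\le m/(n+1)$. The first claim follows from the triangle inequality.

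**Least squares.** Let $\kappa$ be the leverage score of $z$ among all $n+1$ inputs. Leverage scores sum to at most $d$, so $\mathbb E\kappa\le d/(n+1)$. If $\kappa<1$, the query lies in the span of the bank. Given the inputs, the least-squares prediction is then unbiased, with variance at most $\sigma^2\kappa/(1-\kappa)$.

By the Markov and Chebyshev inequalities, its error exceeds $\varepsilon$ with probability at most

$$\Pr(\kappa>1/2)+\frac{2\sigma^2\,\mathbb E\kappa}{\varepsilon^2}\le\frac{2d(1+\sigma^2/\varepsilon^2)}{n+1}.$$

Clipping to $[-1,1]$ cannot increase the error when $|h(z)|\le1$. ∎

### A.9 Proof of Theorem 3

**From codes to vectors.** Take a code of length $\ell$ over $q$ symbols in which distinct words agree in at most $s$ positions. Replace each symbol by a unit vertex of a centered regular simplex in $\mathbb R^{q-1}$, and divide by $\sqrt\ell$. This gives unit vectors in dimension $\ell(q-1)$. Two words with $j$ agreements have inner product $(qj-\ell)/(\ell(q-1))$. Distinct vectors thus have inner product at most

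$$\delta=\frac{qs-\ell}{\ell(q-1)} .$$

One source of such codes is a set of $\ell$ points in the projective space $PG(t-1,q)$ with at most $s<\ell$ on any hyperplane. Evaluating all linear forms at fixed representatives of the points gives $q^t$ words. We use three families, with $q$ a power of two.

- For $a<4/3$, take the largest $q$ with $q^3\le d$. An elliptic quadric in $PG(3,q)$ has $q^2+1$ points and meets each plane in $1$ or $q+1$ points (Hirschfeld, 1985). It gives $q^4$ words and $\delta=1/(q^2+1)$.
- For $4/3\le a<3/2$, take the smallest $q$ with $q^3\ge2d^a$, and the largest power of two $s$ with $sq^2\le d$. Then $2\le s<q$ for large $d$. For such $s$ and $q$, there is a set of $(s-1)q+s$ points in $PG(2,q)$ meeting each line in $0$ or $s$ points (Denniston, 1969). It gives $q^3$ words and $\delta\le2/(sq)$.
- For $a\ge3/2$, take the largest $q$ with $q^2\le d$. Evaluate all polynomials of degree at most $s=\lceil2a\rceil$ on $\mathbb F_q$. This Reed–Solomon code has $q^{s+1}$ words and $\delta=(s-1)/(q-1)$.

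In each case, for large $d$, we get at least $2d^a$ vectors in dimension at most $d-1$, with $0<\delta=O(1/\Lambda)$. Draw inputs uniformly from them. With probability at least $1/2$, the query differs from every bank input.

**Part (i).** Replace each vector $x$ by $(\sqrt\delta,\sqrt{1-\delta}\,x)$, and let $h$ be the first coordinate divided by $\sqrt\delta$. All labels equal $1$, and distinct inputs have inner product at most $2\delta$.

Suppose the query is not in the bank, and let $1\le|S|\le\beta/(4\delta)$. Merge repeated inputs of $S$. Let $K$ be the Gram matrix of the distinct inputs, $\mathbf k$ their inner products with $z$, and $W$ the diagonal matrix of multiplicities. Then

$$\widehat h_S(z)=\mathbf k^\top A^{-1}\mathbf 1,\qquad A=K+\beta W^{-1}.$$

Cauchy–Schwarz gives $\mathbf 1\mathbf 1^\top\preceq|S|W^{-1}$. So $Z=A-2\delta\mathbf 1\mathbf 1^\top$ is positive definite. Its off-diagonal entries are nonpositive, and such a matrix has an entrywise nonnegative inverse. By the Sherman–Morrison formula, $A^{-1}\mathbf 1$ is a positive multiple of $Z^{-1}\mathbf 1$, so it too is nonnegative. Therefore

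$$\widehat h_S(z)\le2\delta\,\mathbf 1^\top A^{-1}\mathbf 1\le2\delta|S|/\beta\le1/2 .$$

The empty prompt predicts $0$, so the bound holds for it as well.

**Part (ii).** Use the Reed–Solomon vectors, for any $a>1$, without the extra coordinate. Distinct vectors satisfy $\langle x,x'\rangle^2\le C_a/d$ for a constant $C_a$.

A label-blind prompt $S$ is independent of $\theta$ and of the noise. Given the inputs and the selected labels, the posterior variance of $h(z)$ is

$$z^\top\Bigl(\frac{\mathbf I}v+\frac1{\sigma^2}\sum_{i\in S}x_ix_i^\top\Bigr)^{-1}z\ \ge\ \Bigl(\frac1v+\frac1{\sigma^2}\sum_{i\in S}\langle z,x_i\rangle^2\Bigr)^{-1}.$$

The query is outside the bank with probability at least $1/2$. So every reader has mean squared error at least $\frac12\bigl(1/v+C_ar/(\sigma^2d)\bigr)^{-1}$. For this to be at most $\varepsilon^2\le v/4$, we need $r\ge\sigma^2d/(4C_a\varepsilon^2)$.

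**Part (iii).** The same vectors lie in dimension $d_0=q(q-1)\ge d/8$, and we restrict $\theta$ to these coordinates. The symbols of a random codeword are uniform and pairwise independent. Hence $\mathbb E\,zz^\top=\mathbf I/d_0$.

Let $\Pi_S$ project onto the span of the inputs in $S$. The ridge coefficient vector lies in this span, and $z$ is independent of the bank, $\theta$ and $S$. The mean squared error is therefore at least

$$\frac1{d_0}\,\mathbb E\Bigl[\|\theta\|^2-\max_{|S|\le r}\|\Pi_S\theta\|^2\Bigr].$$

Given the inputs, each $\|\Pi_S\theta\|^2/v$ is chi-squared with at most $r$ degrees of freedom. Thus $\mathbb E\exp(\|\Pi_S\theta\|^2/(4v))\le2^{r/2}$. There are at most $(n+1)^r$ prompts, so Jensen's inequality bounds the expected maximum by $vr(4\log(n+1)+2)$. The mean squared error is at least

$$v\Bigl(1-\frac{r\,(4\log(n+1)+2)}{d_0}\Bigr),$$

which exceeds $v/4$ unless $r\ge c_0d/\log d$. ∎
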